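# Pairwise Aggregation in Multi-Class Ranking: Consistency by Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Clémençon, Robbiano and Vayatis that, in three-class ranking, a Kendall median of two AUC-consistent scoring rules is consistent for the volume under the ROC surface (VUS). The median is compared with one of its own inputs. This forces equality in the triangle inequality, so the median orders correctly almost every pair that both inputs order correctly. The argument does without the noise and continuity conditions used in the original proof, and the class of candidates need not contain an optimal rule.

## 1 Introduction

When documents are graded by relevance, or patients by severity, one seeks a single score that sorts new instances according to their unobserved grades. With two grades, a score is judged by its ROC curve and the area under it (AUC). With three, these are replaced by the ROC surface and the VUS [Scu96].

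Since many algorithms handle two grades, it is attractive to solve bipartite subproblems and merge the solutions [FHV09]; see [CR15] and [UL15] for other approaches. Clémençon, Robbiano and Vayatis merge them by a median for the Kendall distance. Their main result, Theorem 54 of [CRV], is that this turns AUC-consistent rules into a VUS-consistent one. Its proof goes from AUC to Kendall distance by Hölder's inequality (Proposition 52 there), compares Kendall distances under different mixtures of the classes, and returns to AUC (Proposition 51). The first step needs a continuous posterior probability and the noise condition of [CLV08], neither of which is listed in the theorem. To our knowledge, the journal version [CRV13] and the bipartite analogue in [CDV13] take the same route.

The proof given here never measures the Kendall distance to an optimal rule, so these three steps disappear. It rests on two observations. AUC consistency means that the mass of misordered pairs tends to zero, and a median of two rules errs only where one of them does. The second is a measure-theoretic form of the *betweenness* property of Kemeny and Snell [KS62]. The final passage from AUC to VUS is that of [CRV], and is reproved. Apart from elementary integration theory, the only fact taken on trust is the classical formula (1) for the AUC.

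Section 2 fixes the framework and section 3 presents the theorem. Section 4, on which the theorem does not depend, treats more than three classes and a discrepancy between two formulas for Kendall's $\tau$ in [CRV]. All proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Setup and optimality

As in section 5 of [CRV], the class distributions $F_1,\ldots,F_K$ on $\mathcal X$ are mutually absolutely continuous, and the class probabilities $p_k$ are positive. We take $K=3$ except in section 4. Set
$$\mu=\sum_k p_kF_k,\qquad \nu=\mu\otimes\mu,\qquad \Phi_k=dF_k/d\mu .$$
After removing a null set, every $\Phi_k$ is positive and finite. The distributional hypothesis of the theorem, stated in Proposition 53 of [CRV], is the following. It is in force throughout.

**Assumption 1.** *The set*
$$P=\Big\{(x,x')\in\mathcal X^2:\ \frac{\Phi_{k+1}}{\Phi_k}(x)<\frac{\Phi_{k+1}}{\Phi_k}(x')\Big\}$$
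*is the same for all $1\le k<K$.*

A *scoring function* is a measurable map $s:\mathcal X\to\mathbb R\cup\{+\infty\}$. It belongs to the *optimal set* $\mathcal S^*$ if $s(x)<s(x')$ for all $(x,x')\in P$. For instance, $\Phi_2/\Phi_1\in\mathcal S^*$. We write $s^*$ for an arbitrary element of $\mathcal S^*$, and set
$$h_s(x,x')=\mathbb I\{s(x)>s(x')\}+\tfrac12\,\mathbb I\{s(x)=s(x')\},\qquad e(s)=\int_P h_s\,d\nu .$$
Thus $e(s)$ is the mass of the pairs of $P$ that $s$ misorders, a tie counting one half. Note that $h_s(x,x')+h_s(x',x)=1$, and that $h_{s^*}=0$ on $P$.

### 2.2 Performance criteria

A *threshold test* of $s$ is a function $\psi=\mathbb I\{s>t\}+c\,\mathbb I\{s=t\}$ with $c\in[0,1]$. For $\alpha\in(0,1)$, choose one with $\int\psi\,dF_k=\alpha$ and put $\mathrm{ROC}_{k,l}(s,\alpha)=\int\psi\,dF_l$. This is the usual ROC curve, with jumps bridged by line segments. Its area is the probability of a concordant pair, ties counting one half [Bam75]:
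$$\mathrm{AUC}_{k,l}(s)=\int_0^1\mathrm{ROC}_{k,l}(s,\alpha)\,d\alpha=1-\int h_s\,d(F_k\otimes F_l).\tag{1}$$
In particular, $\mathrm{AUC}_{l,k}=1-\mathrm{AUC}_{k,l}$. The *AUC deficit* in the $k$-th subproblem is
$$D_k(s)=\sup_{s'}\mathrm{AUC}_{k,k+1}(s')-\mathrm{AUC}_{k,k+1}(s).$$

Now place one threshold with $F_1$-mass $\alpha$ below it, and another with $F_3$-mass $\gamma$ above it. The *ROC surface* records the $F_2$-mass between them, and is zero if they cross:
$$\mathrm{ROC}(s,\alpha,\gamma)=\big(\mathrm{ROC}_{1,2}(s,1-\alpha)-\mathrm{ROC}_{3,2}(s,\gamma)\big)_+ .\tag{2}$$
Its integral over the unit square is $\mathrm{VUS}(s)$. The $L_1$ distance between the surfaces of $s$ and $s'$ is denoted by $d_1(s,s')$.

**Definition 2.1.** (Consistency) *A sequence $(s_n)$ is AUC-consistent for $(F_k,F_{k+1})$ if $D_k(s_n)\to0$. It is VUS-consistent if $d_1(s_n,s^*)\to0$.*

The $s_n$ may depend on training data. All limits can be read in probability, or all almost surely (strong consistency).

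## 3 The Kendall consensus of two bipartite rules

### 3.1 Consistency and misordered pairs

The two subproblems penalize the same pairs, though with different weights. For consistency, the weights do not matter.

**Proposition 3.1.** (AUC and misordered pairs) *For every $k$ and every sequence $(s_n)$, we have $D_k(s_n)\to0$ if and only if $e(s_n)\to0$.*

The link with the ROC surface is the following bound, which is Theorem 41 of [CRV].

**Proposition 3.2.** (From curves to surface) *For every scoring function $s$,*
$$d_1(s,s^*)=\mathrm{VUS}(s^*)-\mathrm{VUS}(s)\le D_1(s)+D_2(s).$$

### 3.2 Medians and unanimity

The *Kendall distance* charges $1$ for a pair ordered in opposite ways, and $1/2$ for a pair tied by exactly one of the two rules:
$$d(s,s')=\int|h_s-h_{s'}|\,d\nu .$$
This is the pseudo-metric $d_{\tau_\mu}$ written out in the proof of Proposition 51 of [CRV], where $\tau_\mu=1-2d_{\tau_\mu}$. Definition 51 of that paper then reads as follows.

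**Definition 3.1.** (Median) *A scoring function $\bar s$ is a median of $s^{(1)},\ldots,s^{(K-1)}$ over a class $\mathcal S_1$ if*
$$\sum_k d(\bar s,s^{(k)})=\inf_{s\in\mathcal S_1}\sum_k d(s,s^{(k)}).$$

**Proposition 3.3.** (Unanimity) *If $\bar s$ is a median over $\mathcal S_1$ of $s,s'\in\mathcal S_1$, then $h_{\bar s}\le\max(h_s,h_{s'})$ holds $\nu$-almost everywhere. In particular, $e(\bar s)\le e(s)+e(s')$.*

### 3.3 Main result

**Theorem 3.4.** *Let Assumption 1 hold, and let $\mathcal S_1$ be any class of scoring functions. Suppose that $s_n,s_n'\in\mathcal S_1$ are AUC-consistent for $(F_1,F_2)$ and $(F_2,F_3)$ respectively. If $\bar s_n$ is a median of $s_n,s_n'$ over $\mathcal S_1$, then $(\bar s_n)$ is VUS-consistent.*

This is Theorem 54 of [CRV] without its hypothesis $\mathcal S^*\cap\mathcal S_1\ne\emptyset$. The likelihood ratios may have atoms.

**Remark 3.1.** (On the class of candidates) Proposition 3.3 is applied to each $n$ separately. The class may therefore vary with $n$, as envisaged after Theorem 54 in [CRV], and even with the data. A median always exists, since by the triangle inequality each of the two inputs is one.

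## 4 Complements: ties and further classes

The formula for $\tau$ displayed in subsection 5.1 of [CRV] differs from the one used in that paper's proofs. Calling it $\tilde\tau$, one has
$$1-\tilde\tau(s,s')=d(s,s')+\nu\{(x,x'):\ s(x)=s(x'),\ s'(x)=s'(x')\}.$$
This is not a pseudo-metric, because a rule with ties of positive mass is at positive distance from itself. We nevertheless cover this reading, together with arbitrary $K$, under the continuity condition that the original proof uses. Here we follow [CRV] in comparing the median with $s^*$, but no noise condition is needed.

For general $K$, let $\mathrm{VUS}(s)$ be the probability that $s$ sorts independent draws $Z_k\sim F_k$ in the order of their labels, ties being broken uniformly at random [Scu96].

**Proposition 4.1.** (Continuous case) *Let $K\ge3$. Suppose that the law of $\Phi_2/\Phi_1$ under $\mu$ has no atom and that $\mathcal S_1$ contains some $s^*\in\mathcal S^*$. For $1\le k<K$, let $(s_n^{(k)})$ be AUC-consistent for $(F_k,F_{k+1})$. Let $\bar s_n$ be a median of the $s_n^{(k)}$ over $\mathcal S_1$, defined with either $d$ or $1-\tilde\tau$. Then $D_k(\bar s_n)\to0$ for every $k$, and $\mathrm{VUS}(\bar s_n)\to\mathrm{VUS}(s^*)$. For $K=3$, also $d_1(\bar s_n,s^*)\to0$.*

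Continuity cannot simply be dropped from either extension.

**Example 4.1.** Split $\mathcal X=[0,1]$ into $A=[0,1/2)$ and $B=[1/2,1]$. Let $p_k=1/K$, and let $F_k$ be uniform on each half, with $F_k(B)=k/(K+1)$. Then $\mu$ is Lebesgue measure and Assumption 1 holds with $P=A\times B$.

(a) *The formula $\tilde\tau$, with $K=3$.* Take $s_n=s_n'=s^*=\mathbb I_B$ and $\mathcal S_1=\{s^*,r\}$, where $r(x)=x-\frac14\mathbb I_B(x)$. Then $e(r)=1/32$ and
$$\tilde\tau(r,s^*)=\tfrac34-2e(r)=\tfrac{11}{16}>\tfrac12=\tilde\tau(s^*,s^*).$$
So $r$ is a median, while $D_1(r)>0$ by Proposition 3.1. The surfaces of $r$ and $s^*$ extend continuously to the closed square and differ on the edge $\gamma=0$. Hence $d_1(r,s^*)>0$.

(b) *The distance $d$, with $K=4$.* For an open interval $I$, let $r_I$ reflect $I$ about its midpoint and be the identity elsewhere. For disjoint intervals, $d(r_I,r_J)=|I|^2+|J|^2$. Take as inputs the optimal rules $r_{I_1},r_{I_2},r_{I_3}$, where the $I_k\subset[0,3/8]$ are disjoint and of length $1/8$. Let $\mathcal S_1$ consist of these and $r_J$, with $J=(15/32,17/32)$. The sum of distances to the inputs is $16/256$ for each input and $15/256$ for $r_J$. So $r_J$ is a median, although $e(r_J)>0$ and hence $D_k(r_J)>0$.

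## 5 Conclusion

Under Assumption 1, all the bipartite subproblems ask for the same pairs to be ordered correctly. A Kendall median of two rules keeps almost every comparison on which they agree, and its consistency follows. Like the original statement, Theorem 3.4 asserts no rate of convergence.

## Appendix - Technical Proofs

### Proof of Proposition 3.1

Put $a(x,x')=\Phi_k(x)\Phi_{k+1}(x')$, $b(x,x')=a(x',x)$ and $w=(a-b)_+$. The function $w$ is $\nu$-integrable and is positive exactly on $P$. Write $a=\min(a,b)+w$. Since $\min(a,b)$ is symmetric and $h_s(x,x')+h_s(x',x)=1$, formula (1) gives
$$1-\mathrm{AUC}_{k,k+1}(s)=\int h_s\,a\,d\nu=\frac12\int\min(a,b)\,d\nu+\int h_s\,w\,d\nu .$$
The last term is nonnegative and vanishes at $s^*$. Therefore $D_k(s)=\int h_s\,w\,d\nu$, a form of the excess risk formula in Example 1 of [CLV08].

The rest is the usual absolute continuity argument. Let $(u,v)$ be either $(w,\mathbb I_P)$ or $(\mathbb I_P,w)$. As $0\le h_s\le1$, for every $M>0$,
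$$\int h_s\,u\,d\nu\le M\int h_s\,v\,d\nu+\int(u-Mv)_+\,d\nu .$$
The last term does not depend on $s$. It tends to $0$ as $M\to\infty$ by dominated convergence, because $v>0$ wherever $u>0$. So $\int h_{s_n}v\,d\nu\to0$ implies $\int h_{s_n}u\,d\nu\to0$, in either mode of convergence. ∎

### Proof of Proposition 3.2

We start with the Neyman–Pearson argument [LR05]. Let $\psi^*$ be a nonconstant threshold test of $s^*$, and let $\lambda$ be the infimum of $\Phi_{k+1}/\Phi_k$ on $\{\psi^*>0\}$. Then $\psi^*=0$ where this ratio is below $\lambda$. Since $s^*\in\mathcal S^*$, we also have $\psi^*=1$ where it is above $\lambda$. As $\psi^*$ is nonconstant, $0<\lambda<\infty$. For any test $\psi$ with values in $[0,1]$, it follows that
$$\int(\psi^*-\psi)(\Phi_{k+1}-\lambda\Phi_k)\,d\mu\ge0 .$$
Apply this with $k=1$ to threshold tests of $s^*$ and $s$ having equal $F_1$-integrals, and with $k=2$ to ones having equal $F_3$-integrals. We find that
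$$f(\alpha)=\mathrm{ROC}_{1,2}(s^*,1-\alpha)-\mathrm{ROC}_{1,2}(s,1-\alpha),\qquad g(\gamma)=\mathrm{ROC}_{3,2}(s,\gamma)-\mathrm{ROC}_{3,2}(s^*,\gamma)$$
are nonnegative. By (1), their integrals are $D_1(s)$ and $D_2(s)$. Since $z\mapsto z_+$ is nondecreasing and 1-Lipschitz, (2) yields
$$0\le\mathrm{ROC}(s^*,\alpha,\gamma)-\mathrm{ROC}(s,\alpha,\gamma)\le f(\alpha)+g(\gamma).$$
Integrate over the unit square. ∎

### Proof of Proposition 3.3

As $s$ is itself a candidate, $d(\bar s,s)+d(\bar s,s')\le d(s,s')$. The nonnegative function
$$|h_{\bar s}-h_s|+|h_{\bar s}-h_{s'}|-|h_s-h_{s'}|$$
thus has integral at most $0$, so it vanishes $\nu$-almost everywhere. Wherever it vanishes, $h_{\bar s}$ lies between $h_s$ and $h_{s'}$. Hence $h_{\bar s}\le\max(h_s,h_{s'})\le h_s+h_{s'}$ almost everywhere. Integrate over $P$. ∎

### Proof of Theorem 3.4

By Proposition 3.1, $e(s_n)\to0$ and $e(s'_n)\to0$. By Proposition 3.3, $e(\bar s_n)\le e(s_n)+e(s_n')\to0$. Propositions 3.2 and 3.1 then give
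$$d_1(\bar s_n,s^*)\le D_1(\bar s_n)+D_2(\bar s_n)\to0 .\qquad∎$$

### Proof of Proposition 4.1

In the absence of atoms, $\nu$-almost every pair lies in $P$ or in its mirror image. Hence $s^*$ ties almost no pair, and $d(s,s^*)=2e(s)$ for every $s$. Let $\rho$ be whichever of $d$ and $1-\tilde\tau$ defines the median. Then $\rho\ge d$, with equality when one argument is $s^*$. By the triangle inequality, and because $s^*$ is a candidate,
$$(K-1)\,d(\bar s_n,s^*)\le\sum_k\rho(\bar s_n,s_n^{(k)})+\sum_k d(s_n^{(k)},s^*)\le2\sum_k d(s_n^{(k)},s^*)=4\sum_k e(s_n^{(k)}).$$
Proposition 3.1, whose proof is valid for any $K$, now gives $e(\bar s_n)\to0$ and then $D_k(\bar s_n)\to0$ for all $k$. For $K=3$, Proposition 3.2 gives $d_1(\bar s_n,s^*)\to0$.

For any $K$, the rules $\bar s_n$ and $s^*$ sort $Z_1,\ldots,Z_K$ identically unless $|h_{\bar s_n}-h_{s^*}|(Z_i,Z_j)\ge1/2$ for some $i<j$. Since $F_i\otimes F_j\le\nu/(p_ip_j)$, Markov's inequality gives
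$$|\mathrm{VUS}(\bar s_n)-\mathrm{VUS}(s^*)|\le\sum_{i<j}\frac{2\,d(\bar s_n,s^*)}{p_ip_j}\to0 .\qquad∎$$
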